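# Tight Bounds for Convex Case Capital Investment with a Demand Forecast

Claude

*Autonomous unpublished manuscript*

In convex case capital investment, machines come on the market over time, and a machine that is cheaper to run is never cheaper to buy. For the γ-restricted case, Itoh proved a lower bound of 2 on the competitive ratio and, for γ ≥ 6, an upper bound of 5 + 4/(γ − 4). We determine how far these bounds can be improved, both with and without a forecast of the number of requests. Call an algorithm α-consistent if its ratio is at most α when the forecast is correct, and ρ-robust if its ratio is always at most ρ. For deterministic algorithms and every γ, we show that (1) α ≥ 3 (Theorem 4.3); (2) if α < 4, then ρ ≥ α²/(2α − 4) (Theorem 4.4); (3) these bounds are attained for every 3 ≤ α ≤ 4, even without the γ-restriction (Theorem 3.2). Hence the optimal deterministic ratio is 3 for known demand and 4 for unknown demand, and a 4-robust algorithm gains nothing from a correct forecast in the worst case. We also show that (4) if capital costs are positive and machines arrive in nondecreasing order of capital cost, the optimal randomized ratio without a forecast is e against an oblivious adversary (Theorem 5.2).

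KEYWORDS: Capital Investment, Convex Case, Competitive Ratio, Demand Forecast, Lower Bounds

## 1 Introduction

### 1.1 Background and Motivation

A factory that replaces its machines faces two uncertainties: how many orders it will receive, and which machines will be offered later. The online capital investment problem of Azar, et al. [2] models both. For the convex case, they gave a $(4+2\sqrt2)$-competitive algorithm. Itoh [8] showed that their analysis is tight and introduced the γ-restricted case, in which every capital cost is at least γ times the production cost. There he obtained the ratio $5+4/(\gamma-4)$ for $\gamma\ge6$ and a general lower bound of 2. He asked for better upper and lower bounds, with and without the restriction.

The uncertainty about demand is now well understood. When all machines are available from the start, the optimal deterministic ratio is 4. The upper bound is due to Bejerano, et al. [4] and Damaschke [6]. The lower bound is due to Meng [10], who improved Damaschke's 3.618. The optimal randomized ratio is $e$, by Lotker, et al. [9] and Azar, Cohen and Roytman [3].

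Less is known about the uncertainty about machines. If all capital costs are equal, the optimal deterministic ratio is 2, by Damaschke [6] and Xin, et al. [12]. Known demand with a fixed switching cost appears in the mortgage problem [7].

A factory can often estimate its own orders better than the future of technology. We therefore give the algorithm a forecast of the number of requests, and measure its consistency and robustness in the sense of Purohit, et al. [11]. The natural benchmark is online bidding [5], which underlies the lower bound of 4. In bidding, the best consistency of a ρ-robust algorithm is $(\rho-\sqrt{\rho^2-4\rho})/2$, by Angelopoulos, et al. [1]. Thus a correct forecast halves the bidding ratio at no cost in robustness. We show that this fails when machines arrive over time.

### 1.2 Main Results

For deterministic algorithms in the γ-restricted convex case, we show that (1) no algorithm is better than 3-competitive even when the demand is known (Theorem 4.3), and (2) an α-consistent algorithm with $\alpha<4$ cannot be better than $\alpha^2/(2\alpha-4)$-robust (Theorem 4.4). We also give (3) a matching algorithm for the whole convex case (Theorem 3.2). Consequently, for every γ, the best consistency at robustness $\rho\ge4$ is

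$$\max\{3,\ \rho-\sqrt{\rho^2-4\rho}\}.$$

For $4\le\rho\le9/2$ this is exactly twice the value for bidding. At $\alpha=4$ our algorithm ignores the forecast and is 4-competitive, which answers Itoh's two questions on upper bounds.

The lower bound uses three kinds of machines. A stream of cheap machines, each released just after a purchase, makes the algorithm pay twice the optimum. This device is taken from [8, Section 5] and [12]. A ladder of expensive machines, as in [3, 10], tests robustness. The new ingredient links the two: a cheap imitation of the first expensive machine. It respects convexity, yet it makes the remaining demand almost free for the optimum, as if the demand had stopped.

Finally, we show that (4) the randomized ratio $e$ remains attainable when capital costs are positive and machines arrive in nondecreasing order of capital cost (Theorem 5.2). This covers markets with all machines available at the start and markets with equal capital costs. We do not determine the randomized ratio for arbitrary convex sequences.

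## 2 Preliminaries

A sequence σ has requests at times $1,\dots,n$ and finitely many machines $m_i=(t_i,c_i,p_i)$. Machine $m_i$ can be bought at any time $j\ge t_i$ for the capital cost $c_i\ge0$. It then serves any number of requests for the production cost $p_i\ge0$ each. Some machine has $t_i=1$. At time $j$, an online algorithm knows the machines with $t_i\le j$, may buy any of them, and must serve request $j$.

The sequence is *convex* if $p_i<p_k$ implies $c_i\ge c_k$. It is *γ-restricted* if $c_i\ge\gamma p_i$ for all $i$. We write $\mathrm{ON}(\sigma)$ and $\mathrm{OPT}(\sigma)$ for the online and the optimal offline total cost.

**Definition 2.1:** ON is *ρ-competitive* on a class of sequences if $\mathrm{ON}(\sigma)\le\rho\,\mathrm{OPT}(\sigma)$ for every σ in the class. For a randomized algorithm, σ is fixed in advance and $\mathrm{ON}(\sigma)$ is the expected cost.

**Definition 2.2:** Let ON receive a positive integer $\hat n$, the *forecast*, before time 1. It is *α-consistent* if $\mathrm{ON}(\sigma)\le\alpha\,\mathrm{OPT}(\sigma)$ whenever σ has exactly $\hat n$ requests. It is *ρ-robust* if it is ρ-competitive for every $\hat n$.

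To analyze an algorithm, we extend σ by infinitely many requests and no further machines. Let $f(n)$ be the optimal cost of the first $n$ requests, with $f(0)=0$. The function $f$ is nondecreasing. Define

$$a_i=f(t_i-1),\qquad L_i(n)=a_i+c_i+p_i(n-t_i+1)\quad(n\ge t_i-1).$$

**Lemma 2.3:** *For $n\ge1$, we have $f(n)=\min\{L_i(n):t_i\le n\}$. Moreover, $L_i(n)\ge f(n)$ for all $n\ge t_i-1$.*

The proof is in Appendix A. At time $j$, an online algorithm can compute

$$F_j(n)=\min\{L_i(n):t_i\le j\}\qquad(n\ge j),$$

the optimal cost if no further machine arrives. We have $F_j(n)\ge f(n)$ and $F_j(j)=f(j)$.

Like the doubling algorithms of [4, 6], our algorithms buy a machine that will be optimal at a later time. The next lemma bounds the cost of doing so.

**Lemma 2.4:** *If $t_i\le j\le N$ and $L_i(N)=f(N)$, then*

$$c_i+p_i(N-j+1)\le f(N)-f(j-1)+\min\{c_i,\ f(j-1)-a_i\}.$$

**Proof:** The left side equals $c_i+f(N)-L_i(j-1)$. The value $L_i(j-1)$ is at least $f(j-1)$ and at least $a_i+c_i$. ∎

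Convexity is used in the upper bound only through the following lemma.

**Lemma 2.5:** *Let σ be convex. If $t_i\le j\le n$ and $L_i(n)=f(n)$, then*

$$f(n+1)\ge\min\{F_j(n+1),\ f(j)+c_i\}.$$

**Proof:** Suppose that $f(n+1)<F_j(n+1)$. Then $f(n+1)=L_k(n+1)$ for a machine with $j<t_k\le n+1$. We have $L_k(n)\ge f(n)=L_i(n)$, while $L_k(n+1)<L_i(n+1)$. Hence $p_k<p_i$, and convexity gives $c_k\ge c_i$. Thus $f(n+1)\ge a_k+c_k\ge f(j)+c_i$. ∎

## 3 Upper Bound for the Convex Case

### 3.1 The Algorithm SAFE

Fix $3\le\alpha\le4$ and let $\mu=(\alpha-2)/2$, so that $1/2\le\mu\le1$. The algorithm works in phases, the first of which starts at time 1. It extends a phase only while Lemma 2.5 guarantees that future machines cannot lower the optimum.

**The Online Algorithm SAFE** (a phase starting at time $j$):

**Step 1:** For $n\ge j$, let $i(n)$ be the least index of a machine attaining $F_j(n)$, and let

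$$\lambda(n)=\begin{cases}1&\text{if } n<\hat n,\\ \alpha-3&\text{if } j\le\hat n\le n,\\ \mu&\text{if } \hat n<j.\end{cases}$$

**Step 2:** Let $N$ be the least $n\ge j$ such that

$$F_j(n+1)>f(j)+\min\{c_{i(n)},\ \lambda(n)f(j)\}.\tag{1}$$

**Step 3:** Buy $m_{i(N)}$ and use it for requests $j,\dots,N$. The next phase starts at time $N+1$.

We charge the purchase even if the machine is already owned. If (1) never holds, then $F_j$ is bounded, so $i(n)$ is eventually a fixed machine of production cost 0. The algorithm buys it and the phase never ends. The cost bounds below then hold with any sufficiently large integer as $N$.

Since $F_j$ is a lower envelope of lines, $N$ can be found with a number of arithmetic operations polynomial in the number of machines.

### 3.2 Consistency and Robustness of the Algorithm SAFE

**Lemma 3.1:** *On a convex sequence, every phase $[j,N]$ satisfies the following, where $i=i(N)$:*

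- *(a) $L_i(N)=f(N)$;*
- *(b) $N=j$ or $f(N)\le(1+\lambda(N-1))f(j)$;*
- *(c) if the phase ends, then $f(N+1)\ge f(j)+\min\{c_i,\lambda(N)f(j)\}$.*

**Proof:** We show by induction that $F_j(n)=f(n)$ for $j\le n\le N$. This holds for $n=j$. Suppose that it holds for some $n<N$. Since (1) fails at $n$, we have $F_j(n+1)\le f(j)+c_{i(n)}$. Lemma 2.5 then gives $f(n+1)=F_j(n+1)$. This proves (a).

The failure of (1) at $N-1$ gives (b). Lemma 2.5 and inequality (1) at $N$ give (c). ∎

**Theorem 3.2:** *For the convex case and every $3\le\alpha\le4$, the algorithm SAFE is α-consistent and $\alpha^2/(2\alpha-4)$-robust.*

**Proof:** For a phase $[j,N]$ with machine $m_i$, let $w=\min\{c_i,f(j)\}$. Let $W$ be the sum of these quantities over the earlier phases. By Lemma 3.1(a), Lemma 2.4 applies to every phase. Summing, the total cost up to the end of the current phase is at most

$$f(N)+W+w.\tag{2}$$

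If σ ends during this phase, then $\mathrm{OPT}(\sigma)\ge f(j)$. We distinguish two cases.

(Case 1) $j\le\hat n$. Every earlier phase ended before $\hat n$, so Lemma 3.1(c) applies to it with $\lambda=1$. Summing gives $W\le f(j)$. Lemma 3.1(b) gives $f(N)\le2f(j)$. Hence (2) is at most $4f(j)$, and $4\le\alpha^2/(2\alpha-4)$.

For consistency, consider the phase with $j\le\hat n\le N$. If $N>\hat n$, Lemma 3.1(b) gives $f(N)\le(\alpha-2)f(j)$. Otherwise $f(N)=f(\hat n)$. In both cases $f(N)\le(\alpha-2)f(\hat n)$. Since $W+w\le2f(\hat n)$, the bound (2) is at most $\alpha f(\hat n)$.

(Case 2) $j>\hat n$. We claim that

$$W\le f(j)/\mu.\tag{3}$$

To start the induction, let $j,N,W,w$ refer to the phase containing $\hat n$, where $W\le f(j)$. We apply Lemma 3.1(c).

- If $c_i\le(\alpha-3)f(j)$, then $W+w\le f(j)+c_i\le f(N+1)$.
- Otherwise $f(N+1)\ge(\alpha-2)f(j)$, so $W+w\le2f(j)\le f(N+1)/\mu$.

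Thus (3) holds for the next phase. In every later phase, Lemma 3.1(c) gives $f(N+1)\ge f(j)+\mu w$, which preserves (3).

By (3) and Lemma 3.1(b), the bound (2) is at most

$$\Big(1+\mu+\frac1\mu+1\Big)f(j)=\frac{\alpha^2}{2\alpha-4}\,f(j).\qquad∎$$

For $\alpha=4$ we always have $\lambda(n)=1$, so SAFE is 4-competitive without any forecast.

An overestimate of the demand also suffices for an approximate guarantee. If σ has $n\le\hat n$ requests, an optimal solution can continue with its best machine at cost at most $f(n)/n$ per request. So SAFE pays at most $\alpha f(\hat n)\le\alpha(\hat n/n)\mathrm{OPT}(\sigma)$.

## 4 General Lower Bounds for the γ-Restricted Convex Case

We may assume $\gamma\ge1$, since a smaller γ admits more sequences. Let ON be a deterministic algorithm that is α-consistent on γ-restricted convex sequences, where $2<\alpha<4$.

### 4.1 The Adversary

The construction has integer parameters $K\ge1$, $M\ge0$, $G\ge2$ and a real parameter $\delta>0$. Put

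$$Z=4(K+1),\qquad q_k=Z^{-k}/\gamma,\qquad y_m=(1+\delta)^mK.$$

The forecast is any integer $\hat n>Z/q_Z$, and we put $n_m=G^m\hat n$. We use the following machines.

| Machine | Capital cost | Production cost |
|---|---|---|
| small machines $s_k$, $0\le k\le Z$ | $1$ | $q_k$ |
| the imitation $s^*$ | $1$ | $2/\hat n$ |
| large machines $\ell_m$, $0\le m\le M$ | $y_m$ | $1/n_m$ |

Along the list $s_0,\dots,s_Z,s^*,\ell_0,\dots,\ell_M$, production costs decrease and capital costs do not decrease. Every capital cost is at least 1, and every production cost is at most $1/\gamma$. So any sequence formed from these machines is convex and γ-restricted.

At time 1, the machine $s_0$ and all large machines are available. Suppose that ON first buys $s_k$ at time $j$, where $k<Z$, and has bought no large machine up to and including time $j$. Then $s_{k+1}$ becomes available at time $j+1$. Let $\sigma_n$ be the resulting sequence with $n$ requests. It does not contain $s^*$.

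Buying $\ell_m$ at time 1 shows that

$$\mathrm{OPT}(\sigma_{n_m})\le y_m+1.\tag{4}$$

In particular, $\mathrm{ON}(\sigma_{\hat n})\le\alpha(K+1)<Z$. With small machines alone, ON would pay at least $\hat nq_Z>Z$. So it first buys a large machine at some time $J\le\hat n$.

Let $A$ be its cost before time $J$, and let $b_1\ge K$ be the largest capital cost of a machine that it buys at time $J$. Then

$$A+b_1\le\alpha(K+1)<Z.\tag{5}$$

The first lemma compares ON with solutions that skip every second machine. It follows the ideas of [8, Lemma 5.3] and [12].

**Lemma 4.1:** $\mathrm{OPT}(\sigma_J)\le A/2+3$.

**Proof:** If $J=1$, then $\mathrm{OPT}(\sigma_J)\le1+q_0\le2$. Otherwise, let ON first buy $s_0,\dots,s_h$ at times $1=j_0<\dots<j_h<J$, and no other machine before time $J$. Put $j_{h+1}=J$ and

$$P=\sum_{k=0}^h q_k(j_{k+1}-j_k).$$

Then $h+1+P\le A<Z$. In particular $h<Z$, so $s_{h+1}$ becomes available at time $j_h+1\le J$.

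Consider two offline solutions, both of which buy $s_0$ at time 1. Among $s_1,\dots,s_{h+1}$, one buys the machines of even index and the other those of odd index, each as soon as it is available. Their capital costs sum to $h+3$.

At times $j_k+1,\dots,j_{k+1}$, one solution owns $s_{k+1}$ and the other owns $s_k$. Since $q_{k+1}=q_k/Z$, we obtain

$$2\,\mathrm{OPT}(\sigma_J)\le h+3+2q_0+(1+1/Z)P\le A+5.\qquad∎$$

The next lemma shows that a consistent algorithm must spend heavily before it buys a large machine.

**Lemma 4.2:**

$$\frac{A+b_1}{b_1}\ge\frac{\alpha}{\alpha-2}-\frac{48}{(\alpha-2)K}.$$

**Proof:** Form $\sigma^*$ from $\sigma_{\hat n}$ by making $s^*$ available at time $J+1$. If $J=\hat n$, let $\sigma^*=\sigma_{\hat n}$. The two sequences agree up to time $J$, so $\mathrm{ON}(\sigma^*)\ge A+b_1$.

Buying $s^*$ and serving all requests after time $J$ with it costs at most 3. By Lemma 4.1, $\mathrm{OPT}(\sigma^*)\le A/2+6$. The forecast is correct for $\sigma^*$, so

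$$A+b_1\le\alpha(A/2+6).$$

Since $\alpha<4$, this gives $(\alpha-2)A\ge2b_1-48$. Divide by $(\alpha-2)b_1$, add 1, and use $b_1\ge K$. ∎

### 4.2 Lower Bound for Known Demand

**Theorem 4.3:** *For the γ-restricted convex case with any $\gamma>0$, no deterministic algorithm is α-consistent with $\alpha<3$. This holds even on sequences with only two distinct capital costs.*

**Proof:** By increasing α if necessary, assume $2<\alpha<3$. Take $M=0$. By (5) and $b_1\ge K$,

$$\frac{A+b_1}{b_1}\le\alpha\Big(1+\frac1K\Big).$$

Combining this with Lemma 4.2 and letting $K\to\infty$ gives $\alpha/(\alpha-2)\le\alpha$. This contradicts $\alpha<3$. ∎

### 4.3 Lower Bound for an Unreliable Forecast

If the requests continue beyond $\hat n$, then ON faces an online bidding game in which it has already spent $A$.

**Theorem 4.4:** *For the γ-restricted convex case with any $\gamma>0$, if a deterministic algorithm is α-consistent and ρ-robust with $3\le\alpha<4$, then $\rho\ge\alpha^2/(2\alpha-4)$.*

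**Proof:** Let $\bar x=\alpha/(\alpha-2)>2$, and note that $\bar x^2/(\bar x-1)=\alpha^2/(2\alpha-4)$. Suppose that ρ is smaller than this value. Choose $x\in(2,\bar x)$ and $\delta>0$ such that

$$R=(1+2\delta)\rho<\frac{x^2}{x-1}.$$

Then $\eta=x/R+1/x-1$ is positive, and $1<R<x^2$. Choose the remaining parameters, in this order, so that

- $K\ge1/\delta$ and $48/((\alpha-2)K)\le\bar x-x$;
- $(1+\delta)^M>8R^{1/\eta}$;
- $G>\rho(y_M+1)$.

For $1\le m\le M$, the algorithm must own a large machine of capital cost at least $y_m$ by time $n_m$. Otherwise its production cost on $\sigma_{n_m}$ is at least $n_m/n_{m-1}=G$, contradicting (4) and robustness.

Let $b_1<b_2<\dots<b_T=y_M$ be the successive capital costs of the most expensive large machine that ON owns. Put

$$S_k=A+b_1+\dots+b_k,\qquad x_k=S_k/b_k.$$

Lemma 4.2 gives $x_1\ge x$.

Let $k<T$ and write $b_k=y_{m-1}$. By time $n_m$, the algorithm has paid at least $S_{k+1}$. By (4), robustness and $b_k\ge1/\delta$,

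$$S_{k+1}\le\rho\big((1+\delta)b_k+1\big)\le Rb_k.\tag{6}$$

It follows that

$$\frac1{x_{k+1}}=1-\frac{S_k}{S_{k+1}}\le1-\frac{x_k}{R}=\frac1{x_k}-\Big(\frac{x_k}{R}+\frac1{x_k}-1\Big).$$

Since $x^2>R$, the function $z/R+1/z-1$ is increasing for $z\ge x$. By induction, $x_k\ge x$ and $1/x_{k+1}\le1/x_k-\eta$ for all $k<T$. As $1/x_T>0$, we get $T-1\le1/\eta$.

Inequality (6) also gives $b_{k+1}\le Rb_k$, and (5) gives $b_1\le8K$. Therefore

$$(1+\delta)^MK=b_T\le8KR^{1/\eta},$$

which contradicts the choice of $M$. ∎

**Corollary 4.5:** *In the convex case, and in the γ-restricted convex case for any $\gamma>0$, a deterministic α-consistent and ρ-robust algorithm exists if and only if*

$$\rho\ge4\quad\text{and}\quad\alpha\ge\max\{3,\ \rho-\sqrt{\rho^2-4\rho}\}.$$

**Proof:** On $[3,4]$, the function $\alpha^2/(2\alpha-4)$ decreases strictly from $9/2$ to 4, and its inverse is $\rho-\sqrt{\rho^2-4\rho}$. The latter expression is less than 3 for $\rho>9/2$. A ρ-robust algorithm is also $\max\{3,\rho\}$-consistent, so Theorem 4.4 excludes $\rho<4$. The rest follows from Theorems 3.2, 4.3 and 4.4. ∎

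## 5 Randomized Competitive Ratio for Ordered Arrivals

We now drop the forecast and allow randomization. Call a sequence *ordered* if all capital costs are positive and $t_i<t_k$ implies $c_i\le c_k$.

The algorithm of Lotker, et al. [9] starts a phase whenever $\ln f$ crosses a randomly shifted integer. When machines arrive over time, such a phase may outlast the period on which the optimum is predictable. We keep the random shift but replace the logarithm. For $x>0$, define

$$\theta(x)=\max_{i:\,a_i\le x}\min\{c_i,\ x-a_i\},\qquad \Phi(x)=\int_{f(1)}^x\frac{dy}{\theta(y)}.$$

The function θ is continuous and nondecreasing, and $0<\theta(x)\le x$. Hence Φ is an increasing bijection from $(0,\infty)$ onto the real line.

**The Online Algorithm SHIFT:**

**Step 1:** Draw $U$ uniformly from $[0,1)$. For each integer $k$, let $z_k=\Phi^{-1}(k+U)$. Phase $k$ consists of the requests $n$ with $z_k<f(n)\le z_{k+1}$.

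**Step 2:** At the first request $j$ of a nonempty phase, determine its last request $N$. Buy a machine attaining $F_j(N)$ and use it throughout the phase.

An endless phase is treated as in Section 3.1. We must show that the algorithm can be run online.

**Lemma 5.1:** *Let σ be ordered, and let $j$ be the first request of phase $k$. Then $k$, $z_k$, $z_{k+1}$ and $N$ are determined by $U$ and the machines available at time $j$. Moreover, $F_j(N)=f(N)$.*

**Proof:** Every machine with $t_i>j$ has $a_i\ge f(j)>z_k$. So the available machines determine θ on $(0,f(j)]$, and hence $k$ and $z_k$.

Define $\theta_j$ like θ, using only the available machines, and define $z$ by $\int_{z_k}^{z}dy/\theta_j(y)=1$. Since $\theta_j$ is nondecreasing,

$$y-z_k\le\theta_j(y)\qquad(z_k\le y\le z).\tag{7}$$

A later machine contributes at most $y-a_i<y-z_k$ to $\theta(y)$. Hence $\theta=\theta_j$ on $[z_k,z]$, and $z_{k+1}=z$.

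By (7), the difference $z_{k+1}-z_k$ is at most the largest available capital cost. As σ is ordered, every later machine satisfies

$$L_i(n)\ge a_i+c_i>z_{k+1}.$$

Thus, for $n\ge j$, we have $f(n)\le z_{k+1}$ if and only if $F_j(n)\le z_{k+1}$, and in that case $f(n)=F_j(n)$. This determines $N$. ∎

**Theorem 5.2:** *On ordered sequences, the algorithm SHIFT is $e$-competitive. For any $\gamma>0$, no randomized algorithm has a smaller ratio on ordered γ-restricted convex sequences.*

**Proof:** Let $X=\mathrm{OPT}(\sigma)$, and let σ end in phase $h$, so that $z_h<X\le z_{h+1}$. By Lemma 5.1, Lemma 2.4 applies to every nonempty phase. In phase $k$ we have $a_i\le f(j-1)\le z_k$, so the last term in Lemma 2.4 is at most $\theta(z_k)$. The total cost is therefore at most

$$z_{h+1}+\sum_{k:\,z_k<X}\theta(z_k).$$

The variable $V=\Phi(z_{h+1})-\Phi(X)$ is uniform on $[0,1)$. Since $\theta(y)\le y$, we have $V\ge\ln(z_{h+1}/X)$. Hence

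$$E[z_{h+1}]\le X\,E[e^V]=(e-1)X.$$

For the sum, the substitution $u=\Phi(y)$ gives

$$E\Big[\sum_{k:\,z_k<X}\theta(z_k)\Big]=\int_{-\infty}^{\Phi(X)}\theta(\Phi^{-1}(u))\,du=\int_0^X dy=X.$$

So the expected cost is at most $eX$. The lower bound is that of [3], transferred to the γ-restricted case in Appendix B. ∎

## 6 Concluding Remarks

For deterministic algorithms, Corollary 4.5 gives the complete trade-off between consistency and robustness in the convex case. The γ-restriction improves the guarantee of the particular algorithm studied in [2, 8], but it changes none of these optimal bounds.

For randomized algorithms, two problems remain. The proof of Theorem 5.2 fails when a new machine is cheaper than one already on the market, and such machines are the ones used in Section 4. The first problem is to

- (1) decide whether the ratio $e$ is attainable on all convex sequences.

The adversary of Section 4 reacts to the purchases of the algorithm, so its bounds do not carry over to an oblivious adversary. The second problem is to

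- (2) determine the optimal randomized ratio for known demand, and the randomized trade-off between consistency and robustness.

## A Proof of Lemma 2.3

Let $t_i\le n$. Serving the first $t_i-1$ requests optimally, then buying $m_i$ and using it, costs $L_i(n)$. So $f(n)\le L_i(n)$. For $n=t_i-1$, we have $L_i(n)=f(n)+c_i\ge f(n)$.

Conversely, take an optimal solution for $n$ requests, and let $m_i$ have the least production cost among the machines it buys. Before time $t_i$, this solution pays at least $a_i$. From time $t_i$ on, it pays $c_i$ and at least $p_i$ per request. Hence $f(n)\ge L_i(n)$. ∎

## B Proof of the Lower Bound in Theorem 5.2

Azar, Cohen and Roytman [3, Theorem 3 and its proof] show that no randomized algorithm has ratio less than $e$ on the following sequences: finitely many machines with $c_i=i+1$ and $p_i=2^{-i^2}$ are all available at time 1, and the number of requests is unknown.

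Let $g=\lceil\gamma\rceil$. In such a sequence, replace each request by $g$ requests and divide every production cost by $g$. The new sequence is convex, ordered and γ-restricted, and it has the same optimal cost.

An algorithm for the new sequences yields one for the original sequences. At each original request, simulate the $g$ corresponding requests, buy every machine that the simulation buys, and use the best machine owned. This costs no more than the simulation. Thus a ratio less than $e$ on the new sequences would contradict [3]. ∎
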